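# Optimal K-Means Clusterings Are Within a Constant Factor of the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tan asked when a minimizer of the k-means objective is close to the clustering that generated the data. We answer this question for mixtures of spherical Gaussians with a common variance and comparable weights. For every such mixture, the misclassification error of any $K$ centers is at most a constant times the sum of the Bayes error and their normalized excess distortion. The constant depends only on the ratio of the largest to the smallest weight. The number of components $K$ and the dimension $F$ are arbitrary, and nothing is assumed about the means. With $N$ samples, the bound acquires one more term, of order $KF\log^3N/N$. Once this term is small, k-means is informative if and only if a classifier that knows the model is accurate. The population bound also holds for all single-swap local optima. Examples show that the assumptions on the weights, the variances and the Gaussian shape are each needed.

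## I. Introduction

Consider a Gaussian mixture model (GMM) with $K\ge2$ components $\mathcal N(\mathbf u_k,\sigma^2\mathbf I)$ in $\mathbb R^F$ and positive weights $w_k$. Let $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]$ consist of independent samples. Grouping them by component gives the *correct target clustering* $\mathscr C$. The k-means criterion assigns to a partition $\mathscr C'$ with centroids $\mathbf c_k$ the distortion
$$\mathcal D(\mathbf V,\mathscr C')=\sum_{k=1}^K\sum_{n\in\mathscr C'_k}\|\mathbf v_n-\mathbf c_k\|^2 .$$
A minimizer $\mathscr C^{\rm opt}$ is an *optimal clustering*. Two partitions are compared by the misclassification error distance $\mathrm d_{\rm ME}$, the fraction of samples on which they disagree after the best relabeling.

Minimizing the distortion is useful for learning the mixture only if $\mathscr C^{\rm opt}$ is close to $\mathscr C$. Liu and Tan [1] proved this under a global spectral separability condition. They asked for pairwise conditions, and for conditions that are also necessary.

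There is an obvious obstruction. For a sample $\mathbf x$ with label $z$, no classifier has error below the *Bayes error*
$$P_{\rm e}=\min_f\mathbb P(f(\mathbf x)\ne z),$$
even if it knows every parameter. We show that for comparable weights and enough samples, this is the only obstruction, up to a constant factor.

### A. Main Contributions

1. We bound the error of an arbitrary set of $K$ centers by a constant times the Bayes error plus the excess distortion, for every configuration of means (Theorem 1).
2. We prove the corresponding finite-sample bound for optimal and approximately optimal clusterings (Theorem 2). It gives a necessary and sufficient condition for k-means to be informative.
3. We extend the bound to dimensionality-reduced data (Corollary 2) and to single-swap local optima (Theorem 3).

### B. Notations

Let $L\ge w_{\max}/w_{\min}$. The symbols $C,c$ denote positive absolute constants, and $C_L$ denotes a constant that is at most $\exp((2L)^C)$. All three may change between occurrences. We write $x\lesssim y$ for $x\le(2L)^Cy$, and $x_\pm=\max(\pm x,0)$. The standard normal density, distribution function and tail are $\varphi,\Phi,Q$.

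A *codebook* $\mathbf c=(\mathbf c_1,\dots,\mathbf c_K)$ is a list of distinct points, called centers. Its distortion is $D(\mathbf c)=\mathbb E\min_k\|\mathbf x-\mathbf c_k\|^2$, and $D^*=\inf_{\mathbf c} D(\mathbf c)$. Its error $\operatorname{err}(\mathbf c)$ is the error probability of the nearest-center rule after the best relabeling.

A *Voronoi clustering* of $\mathbf V$ has $K$ nonempty clusters with distinct centroids and assigns each sample to a nearest centroid. For $N>K$, almost surely every optimal clustering is of this kind.

### C. Paper Outline

Section II reviews earlier work. Section III states the theorems and the main lemmas. Section IV gives the counterexamples, Section V gives extensions, and Section VI lists open questions. The longer proofs are in the appendices.

## II. Related Work

### A. Learning Gaussian Mixture Models

Let $\Delta$ be the smallest distance between two means. For equal weights and equidistant means, the condition of [1] requires $\Delta^2$ of order $K^3\sigma^2$. Even, Giraud and Verzelen [2] gave the strongest earlier guarantee for exact k-means that we know. For balanced clusters, they obtain error exponentially small in a signal-to-noise ratio when
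$$\Delta^2\ge C\sigma^2\max\{\log K,\sqrt{FK\log K/N}\}.$$
Exponential error bounds are also known for Lloyd's algorithm [3], spectral clustering [4] and semidefinite relaxations [5], [6]. Regev and Vijayaraghavan [7] identified $\sigma\sqrt{\log K}$ as the worst-case separation for learning the means from polynomially many samples.

All of these results assume a lower bound on $\Delta$, whereas the Bayes error can be small even when $\Delta=0$. Romanov, Bendory and Ordentlich [8] showed that random means on a sphere can be learned at the labeled rate up to channel capacity, using a specially designed estimator. They suggested that decoding error, rather than minimum distance, governs the difficulty of learning a GMM. Our results establish a quantitative form of this principle for k-means.

### B. Distortion and the ME Distance

Small excess distortion is known to imply small misclassification error under a spectral condition [9], a margin condition [10], or geometric separation [11]. For overlapping Gaussians, the optimal centers are biased away from the means [12], [13], so consistency of parameter estimates cannot be used. Spurious local minima of the distortion are described in [14].

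### C. Techniques

We use exchange arguments of the kind developed for local search [15]. Lemma 2 adapts Nazarov's argument for Gaussian surface area [16], which was applied to Gaussian maxima in [17]. The main new ingredients are Lemmas 3 and 4, which bound the cost of deleting centers independently of $K$ and $F$, and the counting argument of Appendix B.

## III. Results for Spherical GMMs

### A. Description of the Theorems

**Theorem 1.** *For all $K,F,\sigma$, all means, and every codebook $\mathbf c$,*
$$P_{\rm e}\le\operatorname{err}(\mathbf c)\le C_L\Big(P_{\rm e}+\frac{D(\mathbf c)-D^*}{\sigma^2}\Big).$$

For equal weights, every optimal codebook is therefore within an absolute constant factor of the Bayes error.

**Theorem 2.** *Let $N>K$. With probability at least $1-1/N$, every Voronoi clustering $\mathscr C'$ satisfies*
$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C')\le C_L\Big(P_{\rm e}+\frac{\mathcal D(\mathbf V,\mathscr C')-\mathcal D(\mathbf V,\mathscr C^{\rm opt})}{N\sigma^2}+\frac{KF\log^3N}{N}\Big)$$
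*and $\mathrm d_{\rm ME}(\mathscr C,\mathscr C')\ge P_{\rm e}/2-CKF\log N/N$.*

Theorem 2 is proved in Appendix C. The following corollary is immediate.

**Corollary 1.** *Along any sequence of models with $L$ bounded and $KF\log^3N/N\to0$, we have $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\to0$ in probability if and only if $P_{\rm e}\to0$.*

**Remark 1.** The union bound gives $P_{\rm e}\le\sum_iw_i\sum_{j\ne i}Q(\|\mathbf u_i-\mathbf u_j\|/2\sigma)$. For our class of mixtures, Theorem 2 thus supplies the pairwise condition requested in [1], and Corollary 1 supplies the necessary one. The means need not be linearly independent or even distinct.

**Remark 2.** Decoding thresholds become thresholds for k-means, with their exact constants. For example, let the weights be equal and let the means be independent and uniform on the sphere of radius $\sqrt F$, with $\sigma$ fixed and $F^{-1}\log K\to R_0>0$. Then $P_{\rm e}\to0$ in probability if $R_0<\frac12\log(1+\sigma^{-2})$, and this fails if the inequality is reversed [8], [18]. Under the sample size condition of Corollary 1, k-means is informative exactly up to channel capacity.

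**Remark 3.** The sample size $KF$ is optimal up to logarithmic factors. By the minimax bound of [2, Theorem 3] for balanced partitions, separation $\Delta^2$ of order $\sigma^2\log K$ does not permit accurate clustering when $N\ll KF/\log K$, although it can make $P_{\rm e}$ small. We make no claim in that regime, which is treated in [2] and [6].

### B. Useful Definitions and Lemmas

Let $g$ be a standard Gaussian vector with law $\gamma$. The function $\varphi/Q$ is increasing and satisfies $y\le\varphi(y)/Q(y)\le1+y_+$. We use three further known facts.

**Lemma 1.**

1. *(Isoperimetry [19].) Let $\nu$ be $\gamma$ conditioned on a convex set of positive measure. The open $\delta$-neighborhood $A^\delta$ of a Borel set $A$ satisfies $\Phi^{-1}(\nu(A^\delta))\ge\Phi^{-1}(\nu(A))+\delta$.*
2. *(Ehrhard [20].) If $G$ is concave, then so is $s\mapsto\Phi^{-1}(\gamma(G\ge s))$.*
3. *(Neyman–Pearson.) Translating a set $A$ by a vector of length $r$ changes $\Phi^{-1}(\gamma(A))$ by at most $r$.*

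For a finite set $T\subset\mathbb R^F$, put
$$X_t=\langle t,g\rangle-\|t\|^2/2,\qquad M_T=\max_{t\in T}X_t .$$
In our application, $T$ is the codebook as seen from one component mean.

**Lemma 2.** *Let $A\ge1$, and suppose that $\|t\|\ge8\sqrt A$ for all $t\in T$. Then*
$$\mathbb P(M_T>-A)\le e^{6A}\,\mathbb P(M_T>7A).$$

*Proof.* Let $|y|\le8A$. The facet of the polyhedron $\{M_T\le y\}$ belonging to $t$ lies in a hyperplane at distance $d_t=\|t\|/2+y/\|t\|\ge0$ from the origin. Let $s_t$ be the integral of the Gaussian density over this facet. By the coarea formula, $M_T$ has density $\sum_ts_t/\|t\|$ at almost every $y$.

The outward normal prisms over the facets are disjoint and lie in $\{M_T>y\}$. The prism belonging to $t$ has measure $s_tQ(d_t)/\varphi(d_t)\ge s_t/(1+d_t)$. Since $(1+d_t)/\|t\|\le3/4$, the density is at most $\frac34\mathbb P(M_T>y)$. Integrate this differential inequality from $-A$ to $7A$. ∎

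Now fix $t_0\in T$ of smallest norm, and let $t^*$ be the almost surely unique maximizer of $X_t$. Define
$$p=\mathbb P(t^*\ne t_0),\qquad a=\mathbb E(M_T+1)_-,\qquad \Gamma_T=\Big(X_{t^*}-\max_{t\ne t^*}X_t\Big)\mathbf 1\{t^*\ne t_0\}.$$

**Lemma 3.** $\mathbb E\,\Gamma_T\le C(p+a^{2/3}p^{1/3})$.

The proof is in Appendix A.

**Lemma 4.** *Let $S\subset T\setminus\{t_0\}$. Form $T'$ by deleting each point of $S$ independently with probability $1/2$. Then $\mathbb E(M_T-M_{T'})\le C(p+a^{2/3}p^{1/3})$.*

*Proof.* Let $T_\theta$ be the set obtained with deletion probability $\theta\le1/2$, and put $f(\theta)=\mathbb E(M_T-M_{T_\theta})$. Then
$$f'(\theta)=\sum_{t\in S}\mathbb E\big(X_t-M_{T_\theta\setminus\{t\}}\big)_+\le\frac{\mathbb E\,\Gamma_{T_\theta}}{1-\theta}.$$
Deletion does not increase $p$, and it increases $a$ by at most $f(1/2)$ on average. Lemma 3 and Jensen's inequality give $f(1/2)\le C\big(p+(a+f(1/2))^{2/3}p^{1/3}\big)$. Young's inequality completes the proof. ∎

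**Lemma 5.** *Let $G$ be a minimum of finitely many nonconstant affine functions of $g$. Suppose that $\mathbb EG_+\ge\mu>0$, and write $\mathbb P(G<0)=Q(y)$.*

1. *For $s>0$, we have $\mathbb P(G<-s)\ge Q\big(y+s(1+y_+)/\mu\big)$.*
2. *If $\mathbb P(G<0)\le1/4$, then $\mathbb P(G\ge\mu/2)\ge1/2$.*

*Proof.* The function $f(s)=\Phi^{-1}(\mathbb P(G\ge s))$ is concave, and $f(0)=y$. Put $\beta=(f(-s)-y)/s$. Then $f(x)\le y-\beta x$ for $x\ge0$. Hence $\mu\le\int_0^\infty\Phi(y-\beta x)\,dx\le(1+y_+)/\beta$, which proves the first claim.

For the second, we have $y>1/2$. If $f(\mu/2)<0$, concavity gives $f(x)\le-(x-\mu/2)/\mu$ for $x\ge\mu/2$. Then $\mathbb EG_+\le\mu/2+\mu/\sqrt{2\pi}<\mu$, a contradiction. ∎

### C. Proof of Theorem 1 and Sketch of the Main Step

Rescale so that $\sigma=1$. Write $\gamma_i=\mathcal N(\mathbf u_i,\mathbf I)$ and $\psi_k=\mathcal N(\mathbf c_k,\mathbf I)$, using the same symbols for the densities.

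Let $\mathcal V_i$ be the set of points strictly closer to $\mathbf u_i$ than to every other mean. Let $\mathcal W_k$ be the corresponding cell of $\mathbf c_k$ among the centers. Choose a center $\mathbf c_{\pi(i)}$ nearest to $\mathbf u_i$, and call it the *home* of component $i$. Let $h$ be the number of *unused* centers, those that are no component's home. Put
$$\varepsilon_i=\gamma_i(\mathcal V_i^c),\quad \bar\varepsilon=\sum_i\varepsilon_i,\quad p_i=\gamma_i(\mathcal W_{\pi(i)}^c),\quad b=h+\sum_ip_i .$$

**Proposition 1.** *Let $P=\sum_i\omega_i\gamma_i$ with $\omega_i\in[1,L]$. Define the cost of $\mathbf c$ as $\frac12\int\min_k\|x-\mathbf c_k\|^2dP$, and let $\mathcal E$ be its excess over the infimum among codebooks. Then $b\le C_L(\bar\varepsilon+\mathcal E)$.*

*Proof of Theorem 1.* The lower bound holds by the definition of $P_{\rm e}$. Some permutation agrees with $\pi$ on $K-h$ components, so $\operatorname{err}(\mathbf c)\le w_{\max}b$.

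The nearest-mean rule minimizes the unweighted sum of the $K$ conditional error probabilities. This minimum is at most $P_{\rm e}/w_{\min}$. It is at least $\bar\varepsilon/2$, because a group of $n\ge2$ equal means contributes $n$ to $\bar\varepsilon$ and at least $n-1$ to the sum. Thus
$$\operatorname{err}(\mathbf c)\le w_{\max}b,\qquad \bar\varepsilon\le2P_{\rm e}/w_{\min}.\tag{1}$$
Apply Proposition 1 with $\omega_i=w_i/w_{\min}$, for which $\mathcal E=(D(\mathbf c)-D^*)/(2w_{\min})$. ∎

Proposition 1 is proved in full in Appendix B. The idea is as follows. Each $\psi_k$ has total mass one. By Lemma 2, if distant centers compete for a component with small Bayes error, their Gaussians must place a much larger mass in its cell $\mathcal V_i$. This mass is available only from centers that are badly placed or have moved away from their means.

We control such centers through $\lambda$, the gain from one extra center. If $\lambda$ is bounded, the available mass is $O(b)$, and the argument closes. If $\lambda$ is large, Lemma 4 shows that almost every component has a margin of order $\lambda$, since otherwise centers could be deleted cheaply and used elsewhere. This margin compensates for the larger movement of the centers.

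## IV. Limits of the Result: Weights, Variances and Log-Concave Distributions

**Example 1 (the constant must grow exponentially in $L$).** Take $F=\sigma=1$, weights proportional to $(L,1,1)$ with $L\ge8$, and means $-R$ and $\pm\sqrt{L/8}$ with $R$ large. Then $P_{\rm e}\le e^{-L/16}$. The codebook $(-R\pm\sqrt{2/\pi},0)$ gives
$$(L+2)D^*\le(1-2/\pi)L+2+L/4<0.9L .$$
If $\operatorname{err}(\mathbf c)\le\theta$, then all but a fraction $3\theta$ of the heavy component lies in one cell. For a small absolute $\theta$, this forces $(L+2)D(\mathbf c)\ge0.9L$. Optimal codebooks therefore have error above $\theta$, and the constant in Theorem 1 is at least $\theta e^{L/16}$.

**Example 2 (unequal variances).** Take two equally weighted spherical Gaussians with the same mean. As their variance ratio grows, $P_{\rm e}\to0$. Every hyperplane has error at least $1/4$.

**Example 3 (log-concave components).** Take the equally weighted uniform distributions on the $n^2$ unit squares tiling $[0,n]^2$. They are log-concave with a common spherical covariance, and $P_{\rm e}=0$. A codebook with zero error has distortion at least $1/6$. Hexagonal codebooks have distortion tending to $5/(18\sqrt3)<1/6$. So for large $n$, optimal codebooks have positive error, and no inequality like Theorem 1 holds.

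## V. Other Extensions

### A. Dimensionality Reduction

**Corollary 2.** *Let $\Pi$ be an orthogonal projection of rank $d\ge1$ that is independent of $\mathbf V$, such as a PCA projection computed from separate samples. Let $\bar{\mathbf u}=\sum_kw_k\mathbf u_k$ and $N>K$. With probability at least $1-1/N$, every optimal clustering $\tilde{\mathscr C}^{\rm opt}$ of $\Pi\mathbf V$ satisfies*
$$\mathrm d_{\rm ME}(\mathscr C,\tilde{\mathscr C}^{\rm opt})\le C_L\Big(P_{\rm e}+\sum_kw_k\frac{\|(\mathbf I-\Pi)(\mathbf u_k-\bar{\mathbf u})\|^2}{\sigma^2}+\frac{Kd\log^3N}{N}\Big).$$

*Proof.* The projected model has the same Bayes error as the model in $\mathbb R^F$ with means $\bar{\mathbf u}+\Pi(\mathbf u_k-\bar{\mathbf u})$. Let $f,f'$ be Gaussian densities with covariance $\sigma^2\mathbf I$ and means at distance $\delta$. Then $f'\le2f+2(\sqrt{f'}-\sqrt f)^2$, and the last term integrates to at most $\delta^2/2\sigma^2$. Apply this to the error sets of the original Bayes rule, and then use Theorem 2 in dimension $d$. ∎

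### B. Locally Optimal Solutions

A codebook is *swap-stable* if replacing one center by any point of $\mathbb R^F$ does not decrease $D$. Ordinary local minima can be uninformative even for well-separated mixtures [14]. Swap-stable codebooks satisfy the same bound as global optima.

**Theorem 3.** *Every swap-stable codebook satisfies $\operatorname{err}(\mathbf c)\le C_LP_{\rm e}$.*

The proof is at the end of Appendix B.

## VI. Conclusion and Future Work

For spherical GMMs with a common variance and comparable weights, the Bayes error determines how informative k-means is. Three questions remain.

1. Example 1 and Theorem 1 place the best constant between $ce^{cL}$ and $\exp((2L)^C)$. What is its order, and what is its value for equal weights?
2. Does adding an entropy penalty to the distortion remove the dependence on $L$?
3. Which quantity replaces $P_{\rm e}$ for arbitrary means when $N\ll KF$?

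## Appendix A. Proof of Lemma 3

We may assume that $|T|\ge2$, so $p>0$. Put $\tau=\sqrt{\log(e/p)}$. For $l\ge0$, define
$$\rho_l=32\cdot2^l\tau,\qquad T_l=\{t\in T:\|t\|\le\rho_l\},\qquad E_l=\{t^*\ne t_0,\ t^*\in T_l\setminus T_{l-1}\},$$
with $T_{-1}=\emptyset$. We ignore empty $T_l$; the others contain $t_0$. We have $\sum_l\mathbb P(E_l)=p$, and $\Gamma_T\le\Gamma_{T_l}$ on $E_l$.

**Step 1: one scale.** For $t\in T_l\setminus\{t_0\}$, let $A_t(s)$ be the event that $X_t>X_{t'}+s$ for all other $t'\in T_l$. The events $A_t(0)$ are disjoint and have total probability at most $p$. Each has probability at most $1/2$, since $\|t\|\ge\|t_0\|$. So $\gamma(A_t(0))=Q(y)$ with $\varphi(y)/Q(y)\ge c\tau$.

The $s/(2\rho_l)$-neighborhood of $A_t(s)$ lies in $A_t(0)$. By isoperimetry, $\gamma(A_t(s))\le e^{-c\tau s/\rho_l}\gamma(A_t(0))$. Summing over $t$ gives
$$\mathbb P(\Gamma_{T_l}>s)\le p\,e^{-c\tau s/\rho_l}.\tag{2}$$
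By Hölder's inequality, every event $B$ satisfies
$$\mathbb E[\Gamma_{T_l};B]\le C(\rho_l/\tau)\,p^{1/3}\,\mathbb P(B)^{2/3}.\tag{3}$$
In particular, $E_0$ contributes at most $Cp$ to $\mathbb E\Gamma_T$.

**Step 2: two exceptional events.** Fix $l\ge1$. Write $\rho=\rho_l$ and $Y=\max_{t\in T\setminus T_l}X_t$. Choose $y_0$ with $\mathbb P(Y<y_0)=e^{-\rho^2/256}$. If $T=T_l$, set $Y=y_0=-\infty$. Define
$$E_l'=E_l\cap\{M_T\ge-\rho^2/16\}\cap\{Y\ge y_0\}.$$
Markov's inequality gives $\mathbb P(M_T<-\rho^2/16)\le32a/\rho^2$. By (3) and $\rho_l\ge64\tau$,
$$\sum_{l\ge1}\mathbb E[\Gamma_T;E_l\setminus E_l']\le Cp^{1/3}\sum_{l\ge1}\big(a^{2/3}\rho_l^{-1/3}+\rho_le^{-\rho_l^2/384}\big)\le C(a^{2/3}p^{1/3}+p).$$

**Step 3: conditioning on the longer vectors.** Fix $0<s\le\rho^2/16$. For $t\in T_l\setminus T_{l-1}$ with $t\ne t_0$, and for $y\in(s/4)\mathbb Z$, let
$$A_{t,y}=E_l'\cap\{t^*=t,\ \Gamma_T>s,\ y+s/2\le X_t<y+3s/4\}.$$
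Suppose that this set has positive measure. On it, $y_0\le Y<X_t-s<y$. Hence it lies in the convex set $B_y=\{Y\le y\}$, and $\gamma(B_y)\ge e^{-\rho^2/256}$.

Since $\|t\|>\rho/2$, we also have $X_t\ge-\|t\|^2/4$ on $A_{t,y}$. Thus $\gamma(A_{t,y})\le Q(\rho/8)\le e^{-\rho^2/128}$. For $\nu=\gamma(\cdot\mid B_y)$, it follows that
$$\nu(A_{t,y})\le e^{-\rho^2/256}\le Q(\rho/16).$$
Apply isoperimetry to $\nu$ with $\delta=s/(2\rho)\le\rho/32$. Since $Q(x-\delta)\ge e^{\delta(x-\delta)}Q(x)$, we obtain
$$\gamma(A_{t,y}^\delta\cap B_y)\ge e^{s/64}\gamma(A_{t,y}).$$

On $A_{t,y}^\delta\cap B_y$, the vector $t$ still wins within $T_l$, and $Y\le y<X_t<y+5s/4$. So $t^*=t$ there. These sets therefore lie in $E_l$ and cover each point at most five times. Consequently
$$\mathbb P(E_l',\ \Gamma_T>s)\le5e^{-s/64}\,\mathbb P(E_l).$$
Integrate this over $s\le\rho^2/16$, and use (2) for larger $s$. This gives
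$$\mathbb E[\Gamma_T;E_l']\le320\,\mathbb P(E_l)+Cp\rho_le^{-c\rho_l}.$$
The sum over $l$ is at most $Cp$. ∎

## Appendix B. Complete Proofs of Proposition 1 and Theorem 3

We may assume that $\bar\varepsilon+\mathcal E\le b$. Null sets are ignored, and $\mathbb E_i$ denotes expectation under $\gamma_i$. Define
$$r_i=\|\mathbf c_{\pi(i)}-\mathbf u_i\|,\quad Z_i=\log\frac{\psi_{\pi(i)}}{\gamma_i},\quad H_i=\max_{k\ne\pi(i)}\log\frac{\psi_k}{\gamma_i},\quad M_i=\max(Z_i,H_i),$$
$$a_i=\mathbb E_i(M_i)_-,\qquad \tilde a_i=\mathbb E_i(M_i+1)_-,\qquad \mu_i=\mathbb E_i(Z_i-H_i)_+ .$$
At $x=\mathbf u_i+g$, we have $\log(\psi_k/\gamma_i)=X_t$ with $t=\mathbf c_k-\mathbf u_i$, so Section III-B applies. Also $p_i=\gamma_i(H_i>Z_i)$. The law of $Z_i$ is $\mathcal N(-r_i^2/2,r_i^2)$ under $\gamma_i$ and $\mathcal N(r_i^2/2,r_i^2)$ under $\psi_{\pi(i)}$. Hence, for every set $B$,
$$\psi_{\pi(i)}(Z_i>1)\le C\min(1,r_i^4),\qquad \psi_{\pi(i)}(B)\le e\gamma_i(B)+C\min(1,r_i^4).\tag{4}$$

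Let $m=\lceil b/100\rceil$. Let $J$ be the supremum of the decrease in cost obtained by adding at most $m$ points to $\mathbf c$. Put
$$\lambda=\max(1,J/m).$$

### Step 1: Displacement of the centers

Call $i$ *sole* if no other component shares its home. At most $2h$ components are not sole. For sole $i$, write $k=\pi(i)$ and define
$$\eta_i=(P-\omega_i\gamma_i)(\mathcal W_k),\qquad \mathbf y_i=\int_{\mathcal W_k}(x-\mathbf c_k)\,d(P-\omega_i\gamma_i).$$
Then $\sum\eta_i\le Lb$. Adding the point $\mathbf c_k+\mathbf y_i/\eta_i$ decreases the cost within $\mathcal W_k$ by at least $\|\mathbf y_i\|^2/(2\eta_i)$. The cells are disjoint, so at most $m-1$ sole components have $\|\mathbf y_i\|^2>2\lambda\eta_i$. Similarly, adding means as centers shows that
$$\sum_{i\in I}a_i\le\lambda m\quad\text{whenever }|I|\le m.\tag{5}$$

Call $i$ *regular* if it is sole, $p_i\le1/4$, $\eta_i\le1$ and $\|\mathbf y_i\|^2\le2\lambda\eta_i$. The number $n'$ of irregular components satisfies $n'\lesssim b$. If $n'\ge1$, then $m\le b+n'$, and (5) gives $\sum_{\rm irreg}a_i\le\lambda(n'+m)\lesssim\lambda b$.

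Put $\mathbf z_k=\int_{\mathcal W_k}(x-\mathbf c_k)\,dP$. Moving each center to the centroid of its cell shows that $\sum_k\|\mathbf z_k\|^2/(2P(\mathcal W_k))\le\mathcal E$. For regular $i$ and $k=\pi(i)$, we have $P(\mathcal W_k)\le L+1$ and
$$\mathbf z_k=\omega_i(1-p_i)(\mathbf u_i-\mathbf c_k)-\omega_i\int_{\mathcal W_k^c}(x-\mathbf u_i)\,d\gamma_i+\mathbf y_i .$$
The integral has norm at most $\sqrt{p_i}$. Therefore $r_i^2\lesssim p_i+\|\mathbf z_k\|^2+\lambda\eta_i$. Moreover, $\tilde a_i\le a_i$ and $\tilde a_i\le\mathbb E_i(Z_i+1)_-\le r_i^2$. We conclude that
$$\sum_{\rm reg}r_i^2+\sum_{\rm irreg}a_i+\sum_i\tilde a_i+\sum_i\min(1,r_i^2)\lesssim\lambda b.\tag{6}$$

Define $\mathcal U_k=\mathcal W_k\setminus\mathcal V_i$ if $k$ is the home of a regular component $i$, and $\mathcal U_k=\mathcal W_k$ otherwise. Put $\Lambda_i=\sum_k\psi_k(\mathcal U_k\cap\mathcal V_i)$. By (4) and (6),
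$$\sum_i\Lambda_i\le\sum_k\psi_k(\mathcal U_k)\lesssim\lambda b.\tag{7}$$
The set $\mathcal V_i\cap\{H_i>Z_i\}$ lies in $\bigcup_k\mathcal U_k$. If $i$ is irregular, all of $\mathcal V_i$ does. Since $\gamma_i=e^{-M_i}\psi_k$ on $\mathcal W_k$, for every $s$ we have
$$\gamma_i\big(H_i>\max(Z_i,s)\big)\le\varepsilon_i+e^{-s}\Lambda_i.\tag{8}$$
For irregular $i$, the same bound holds for $\gamma_i(M_i>s)$.

We now distinguish two cases, using a threshold $\lambda_0\lesssim1$ that is fixed in Step 5.

### Step 2: The case $\lambda\le\lambda_0$

Let $A\ge2$ and $R=8\sqrt A$. Let $n_*$ count the components with $\varepsilon_i\ge Q(R)$, so that $n_*\le e^{CA}\bar\varepsilon$. The remaining means are more than $2R$ apart. Let $n_0,n_1,n_2$ count those with no center, exactly one center, and at least two centers within distance $R$.

Since $n_1+2n_2\le K$, we have $K-n_1\le2(n_*+n_0)$. The components counted by $n_1$ have distinct homes, so $h\le K-n_1$. Thus
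$$b\le4(n_*+n_0)+\sum_{i\text{ counted by }n_1}p_i.\tag{9}$$

Consider the components counted by $n_0$. By (6), the number that are regular or have $a_i>A/2$ is $\lesssim\lambda b/A$. Each of the others has $\gamma_i(M_i>-A)\ge1/2$. Lemma 2 and (8) then give $1/2\le e^{6A}\varepsilon_i+e^{-A}\Lambda_i$. Summing and using (7), we get $n_0\lesssim e^{6A}\bar\varepsilon+\lambda b/A$.

For a component counted by $n_1$, apply Lemma 2 to $H_i$:
$$\begin{aligned}p_i&\le\gamma_i(M_i\le-A)+e^{6A}\gamma_i(H_i>7A)\\&\le\frac{\tilde a_i}{A-1}+e^{6A}\varepsilon_i+e^{-A}\Lambda_i+e^{6A}\gamma_i(Z_i>7A).\end{aligned}$$
By (4), the last term is at most $Ce^{-A}\min(1,r_i^4)$. Substituting into (9) yields
$$b\lesssim e^{CA}\bar\varepsilon+\lambda_0b/A .$$
Choose $A\lesssim1$ large enough to absorb the last term. This gives $b\le C_L\bar\varepsilon$.

### Step 3: Margins when $\lambda>\lambda_0$

Now $J=\lambda m$. Deleting $m$ or more centers increases the cost by at least $\lambda m-\mathcal E$. Indeed, adding $m$ points afterwards gains at least as much as adding them to $\mathbf c$, and the result has at most $K$ points.

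Call $i$ *cheap* if it is sole and $\mu_i<\lambda/(8L)$. We claim that
$$h\le2(m-1),\qquad \#\{\text{cheap components}\}\le6(m-1).\tag{10}$$

If the first bound fails, let $S$ consist of $2m-1$ unused centers. If the second fails, draw an arrow from the home of each cheap component to a second-nearest center of its mean. A graph of out-degree at most one is 3-colorable. So we can choose a set $S$ of $2m-1$ of these homes that contains none of their targets.

Delete each center of $S$ independently with probability $1/2$. If $\pi(i)\notin S$, Lemma 4 bounds the expected decrease of $M_i$ by $C(p_i+\tilde a_i^{2/3}p_i^{1/3})$. If $\pi(i)\in S$, first discard the home, which loses $\mu_i$, and then apply Lemma 4 to $H_i$. The expected decrease is then at most $\mu_i+C(1+(\tilde a_i+\mu_i)^{2/3})$.

By (6), Hölder's inequality and $b\le100m$, the expected increase in cost is at most
$$\lambda m/4+(2L)^C\lambda^{2/3}m .$$
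With probability $1/2$, at least $m$ centers are deleted. Some such deletion therefore costs at most twice this amount. Since $\mathcal E\le100m$, this is less than $\lambda m-\mathcal E$ for a sufficiently large $\lambda_0\lesssim1$. This contradiction proves (10).

Call $i$ *typical* if it is sole, is not cheap, and has $a_i\le\lambda$. By (5) and (10), at most $11(m-1)$ components are not typical. Hence
$$b\le0.13\,b+\sum_{i\ \rm typical}p_i.\tag{11}$$

### Step 4: Mass near the cell boundaries

Let $G_k=\log\psi_k-\max_{j\ne k}\log\psi_j$, so that $\mathcal W_k=\{G_k>0\}$ and $G_{\pi(i)}=Z_i-H_i$. We improve (7) to
$$\Omega:=\sum_k\int_{\mathcal U_k}e^{-G_k/14}\,d\psi_k\lesssim b.\tag{12}$$
Each summand is at most one, and the number of centers that are not the home of a regular typical component is $\lesssim b$. By (6), it suffices to show that for regular typical $i$, the summand with $k=\pi(i)$ is $\lesssim\varepsilon_i+p_i+r_i^2/\lambda$.

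Write $r=r_i$. If $r^4\le p_i$ or $r^2\le1/\lambda$, the claim follows from (4). Assume that neither holds.

Put $s_0=\lambda/(16L)$, $f(s)=\Phi^{-1}(\psi_k(G_k\ge s))$ and $y=f(0)$. Lemmas 5(2) and 1(3) give $f(s_0)\ge-r$. By concavity, for $0\le s\le s_0/4$,
$$\psi_k(0\le G_k<s)\le\frac{s}{s_0}\,\Theta,\qquad \Theta=(y+r)\max_{(3y-r)/4\le x\le y}\varphi(x).$$
If $r\ge1$, considering $y\le r$ and $y>r$ separately gives $\Theta\le Cr$.

If $r<1$, then $\Theta\le C\sqrt{Q(y)}$. This is immediate for $y\le1$, and for $y>1$ it follows from $9/32>1/4$. By (4), $Q(y)=\psi_k(\mathcal W_k^c)\le ep_i+Cr^4\le Cr^4$.

In both cases $\Theta\le Cr^2$. The summand is therefore at most
$$\frac1{14}\int_0^\infty e^{-s/14}\psi_k(0\le G_k<s)\,ds\le\frac{Cr^2}{s_0}+e^{-s_0/56}\lesssim\frac{r^2}{\lambda},$$
where the last step uses $r^2>1/\lambda$. This proves (12).

### Step 5: Errors of typical components

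Take a new parameter $A\ge2$, and put $R=8\sqrt A$. We divide the typical components into three classes.

*Class $I_1$: $r_i^2\le1/\lambda$.* If a center other than the home were within $R$ of $\mathbf u_i$, then $\mu_i\le R^2+2R$. This is impossible when $\lambda_0>8L(R^2+2R)$. So Lemma 2 applies to $H_i$, and
$$p_i\le2e^{6A}\gamma_i(|Z_i|>1)+e^{6A}\varepsilon_i+e^{6A}\gamma_i\big(\mathcal V_i,\ |Z_i|\le1,\ H_i>7A\big).$$
A point of the last event lies in some $\mathcal U_k$ with $G_k\le H_i+1$. At that point,
$$\gamma_i=e^{-H_i}\psi_k\le2e^{-13A/2}e^{-G_k/14}\psi_k .$$
Also $\gamma_i(|Z_i|>1)\le2e^{-1/(8r_i^2)}\le Cr_i^2e^{-\lambda/16}$. The sets $\mathcal V_i$ are disjoint, so (6) and (12) give
$$\sum_{I_1}p_i\lesssim e^{6A}\bar\varepsilon+\big(e^{6A}\lambda e^{-\lambda/16}+e^{-A/2}\big)b.\tag{13}$$

*Class $I_2$: $r_i^2>1/\lambda$ and $p_i\le\min(r_i^2,\lambda)/(A\lambda)$.* By (6) and $n'\lesssim b$,
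$$\sum_{I_2}p_i\lesssim b/A.\tag{14}$$

*Class $I_3$: the remaining typical components.* Here $p_i>1/(A\lambda^2)$. We show that, with $\beta=\exp(-(2L)^CA^2)$,
$$\gamma_i\big(H_i>\max(Z_i,\sqrt\lambda)\big)\ge\beta p_i-e^{-\sqrt\lambda}.\tag{15}$$

First suppose that $r_i^2\le16\lambda$, so that $r_i^2/\lambda\le16Ap_i$. Write $p_i=Q(y)$, and set
$$s=r_i^2+2\sqrt\lambda,\qquad \delta=8Ls(1+y_+)/\lambda .$$
We have $p_i(1+y_+)^2\le C$ and $y_+^2\le2\log(A\lambda^2)$. These imply $\delta(1+y_+)\lesssim A$. By Lemma 5(1),
$$\gamma_i(H_i-Z_i>s)\ge Q(y+\delta)\ge p_ie^{-\delta(1+y_++\delta)}\ge\beta p_i .$$
Since $\gamma_i(Z_i<-r_i^2-\sqrt\lambda)\le e^{-\sqrt\lambda}$, this proves (15).

Next suppose that $r_i^2>16\lambda$, and let $G=-4\lambda-H_i$. Then
$$\mathbb E_iG_+\ge\mu_i-\mathbb E_i(Z_i+4\lambda)_+\ge\mu_i-r_i\varphi(r_i/4)\ge\mu_i-1\ge\lambda/(16L).$$
Since $a_i\le\lambda$, we also have
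$$\gamma_i(G<0)\ge\gamma_i(M_i>-4\lambda)-\gamma_i(Z_i>-4\lambda)\ge3/4-Q(r_i/4)\ge1/2 .$$
Lemma 5(1) with $s=5\lambda$ gives $\gamma_i(H_i>\lambda)\ge Q(80L)$. As $\gamma_i(Z_i>\lambda)\le e^{-\lambda}$, we again obtain (15).

If $\lambda_0$ is large enough that $e^{-\sqrt\lambda}\le\beta/(2A\lambda^2)$, then (7), (8) and (15) yield
$$\sum_{I_3}p_i\lesssim\beta^{-1}\big(\bar\varepsilon+\lambda e^{-\sqrt\lambda}\,b\big).\tag{16}$$

It remains to fix the parameters. First choose $A\lesssim1$ so that the terms $e^{-A/2}b$ in (13) and $b/A$ in (14), with their constants, total at most $b/4$. Then choose $\lambda_0\lesssim1$ to meet all the requirements above and to make the other multiples of $b$ in (13) and (16) total at most $b/4$. This is possible because $\log(1/\beta)\lesssim1$. Now (11) gives $b\le0.63\,b+C_L\bar\varepsilon$, which proves Proposition 1. ∎

### Proof of Theorem 3

Assume that $\bar\varepsilon\le b$, and repeat the argument with $m=1$. Swap stability implies $\mathbf z_k=0$ for all $k$. So Steps 1 and 2 hold without reference to $\mathcal E$.

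When $\lambda>\lambda_0$, swap stability also implies that deleting any single center costs at least $\lambda$. Let $S$ contain all unused centers and all homes of cheap components. Sum the individual deletion costs over $S$. Component $i$ contributes at most $L\,\mathbb E\Gamma_T$ through centers other than its home, where $T=\{\mathbf c_k-\mathbf u_i\}_k$. If its home is in $S$, it contributes at most $\lambda/8$ more. Lemma 3 and (6) give
$$\lambda|S|\le\lambda|S|/8+(2L)^C\lambda^{2/3}b .$$
Thus $|S|\le b/100$ for a sufficiently large $\lambda_0\lesssim1$. By (5), every $a_i$ is at most $\lambda$, so (11) holds. Steps 4 and 5 are unchanged and give $b\le C_L\bar\varepsilon$. Conclude with (1). ∎

## Appendix C. Proof of Theorem 2

Take $\sigma=1$. Put $\ell=\log N$ and $\zeta=(\mathcal D(\mathbf V,\mathscr C')-\mathcal D(\mathbf V,\mathscr C^{\rm opt}))/N$. We may assume that $N\ge CKF\ell$, since otherwise both bounds are trivial. Let $\hat{\mathbf c}$ be the codebook of centroids of $\mathscr C'$.

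**Step 1: empirical and population errors.** As $\mathbf c$ ranges over ordered codebooks, consider the sets
$$\{(x,i):\|x-\mathbf c_k\|\le\|x-\mathbf c_i\|\text{ for some }k\ne i\},$$
together with their versions with strict inequality. On $2N$ labeled points, membership is determined by the signs of at most $2NK$ quadratic polynomials in $KF$ variables. By Warren's theorem [21], there are at most $(CN)^{KF}$ sign patterns.

The relative Vapnik–Chervonenkis inequalities [22, Theorem 5.1] now apply. With probability at least $1-N^{-2}$, the empirical and true measures of every such set are each at most twice the other plus $CKF\ell/N$. Hence
$$\tfrac12\operatorname{err}(\hat{\mathbf c})-CKF\ell/N\le\mathrm d_{\rm ME}(\mathscr C,\mathscr C')\le2\operatorname{err}(\hat{\mathbf c})+CKF\ell/N.\tag{17}$$
This proves the lower bound. For the upper bound, we may also assume that $N\ge CLKF\ell^3$ and $\zeta\le1$.

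**Step 2: concentration for one codebook.** With probability at least $1-N^{-2}$, every cluster size $n_i$ lies in $[w_iN/2,2w_iN]$. Condition on labels $z_1,\dots,z_N$ with this property. In the notation of Appendix B, put
$$S(\mathbf c)=\sum_nM_{z_n}(\mathbf v_n)=\frac12\sum_n\Big(\|\mathbf v_n-\mathbf u_{z_n}\|^2-\min_k\|\mathbf v_n-\mathbf c_k\|^2\Big).$$
Let $\bar S$ be its conditional expectation, and let $\mathcal R(\mathbf c)=\sup\bar S-\bar S(\mathbf c)$. A codebook containing all the means shows that $\sup\bar S\ge0$. Apply Proposition 1 with weights $n_i/\min_jn_j\in[1,4L]$. Together with (1), it gives
$$N\operatorname{err}(\mathbf c)+\sum_in_ip_i\le C_L\big(NP_{\rm e}+\mathcal R(\mathbf c)\big).\tag{18}$$

Fix $i$. Let $\xi$ be the maximum of $|\langle g,t\rangle|/\|t\|$ over the nonzero vectors $t=\mathbf c_k-\mathbf u_i$. Then $\mathbb P(\xi^2>2\log(2K)+2y)\le e^{-y}$. With $O=\{H_i>Z_i\}$, completing the square gives
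$$-r_i\xi\le M_i+r_i^2/2\le r_i\xi+\tfrac12\xi^2\mathbf 1_O .$$
Since $M_i=Z_i$ outside $O$, it follows that $M_i-Z_i\le r_i^2/4+5\xi^2\mathbf 1_O$. Taking expectations,
$$r_i^2/4\le-\mathbb E_iM_i+C\ell(p_i+1/N).\tag{19}$$
For $|\alpha|\le c/\ell$, symmetrization and the tail bound for $\xi$ give
$$\begin{aligned}\mathbb E_ie^{\alpha(M_i-\mathbb E_iM_i)}&\le\tfrac12\mathbb E\cosh(4\alpha r_i\xi)+\tfrac12\mathbb E\cosh(2\alpha\xi^2\mathbf 1_O)\\&\le\exp\Big(C\alpha^2\big(\ell r_i^2+\ell^2(p_i+1/N)\big)\Big).\end{aligned}$$
Put $B(\mathbf c)=\mathcal R(\mathbf c)+NP_{\rm e}+1$. By (18), (19) and $-\bar S\le\mathcal R$,
$$\log\mathbb Ee^{\alpha(S(\mathbf c)-\bar S(\mathbf c))}\le C_L\alpha^2\ell^2B(\mathbf c).$$
Take $\alpha=\pm1/(4C_L\ell^2)$. With probability at least $1-2e^{-y}$,
$$|S(\mathbf c)-\bar S(\mathbf c)|\le B(\mathbf c)/4+4C_L\ell^2y.\tag{20}$$

**Step 3: a net.** With probability at least $1-N^{-2}$, we have $\sum_n\|\mathbf v_n-\mathbf u_{z_n}\|^2\le N^2/2$, and hence $\mathcal D(\mathbf V,\mathscr C')\le N^2$. Every centroid is then within $2N$ of a mean, and every mean is within $2N$ of a centroid.

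Choose $K$ pairwise disjoint $N^{-3}$-nets of the union of the balls of radius $2N$ about the means, each of size at most $N^{CF}$. Rounding the $k$-th centroid to the $k$-th net produces a codebook, and it changes each of $S$ and $\bar S$ by at most one.

Fix a codebook $\mathbf c^\circ$ with $\mathcal R(\mathbf c^\circ)\le1$. With $y=CKF\ell$, the bound (20) holds for $\mathbf c^\circ$ and all net codebooks with probability at least $1-N^{-2}$. Since $S(\hat{\mathbf c})\ge S(\mathbf c^\circ)-N\zeta/2$, we obtain
$$\mathcal R(\hat{\mathbf c})\le\tfrac14\mathcal R(\hat{\mathbf c})+\tfrac12NP_{\rm e}+\tfrac12N\zeta+C_LKF\ell^3 .$$
Combining this with (17) and (18) proves the upper bound. The total failure probability is at most $4N^{-2}\le1/N$. ∎
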